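# A Bounded Optimality Gap for Component-Wise Maintenance of Many Comparable Ageing Components in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Condition-based maintenance of $M$ components that share a setup cost is a Markov decision problem whose size is exponential in $M$. Component-wise methods avoid this growth, and we study how close to optimal they can be. We work in continuous time with the long-run average cost, and every failure forces a setup. The components degrade independently and may all be different. We assume that failure rates do not decrease with degradation, and that cost ratios and time-scale ratios are bounded by a constant $B$. From single-component calculations we construct an index policy whose cost, summed over the whole system, exceeds the optimum by at most a constant depending only on $B$. Its relative gap is therefore $O(1/M)$. No nondegeneracy or uniqueness assumption is needed. We also express the optimal cost, up to such a constant, as a maximum over one scalar, which is the part of the setup cost charged to a failure. For identical components this gives an explicit expansion with a linear term, a square-root term and a bounded remainder.

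**Keywords:** Condition-Based Maintenance, Multi-Component System, Economic Dependence, Index Policy, Optimality Gap

## 1 Introduction

A crew that travels to a wind farm can replace many parts during one visit. The cost of the visit links the maintenance decisions of parts that degrade independently. A failure then has two effects: it forces an expensive visit, and it gives every other part an opportunity for replacement. A good condition-based maintenance (CBM) policy must account for both.

The problem is a Markov decision process (MDP). Its optimal policies can be counterintuitive (Özekici, 1988), and exact computation is limited to a few components (Andersen et al., 2022). Much of the literature therefore optimizes within a restricted class, such as the $(n,N)$-policies of van der Duyn Schouten and Vanneste (1990). Another approach decomposes the system into single-component models (Wijnmalen and Hontelez, 1997), often combining individual control limits with a common visit interval (Zhu et al., 2015; Arts and Basten, 2018). Kálosi et al. (2016) and Zhu et al. (2017) study one component that receives both scheduled and failure-induced opportunities. The form of our policy comes from this line of work. To our knowledge, none of these methods has been shown to stay within a constant of the unrestricted optimum as the system grows.

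Our starting point is the component-wise MDP (CW-MDP) of Bansal, Chen and Zhou (2025). They divide the setup cost equally among $M$ heterogeneous components, solve one small MDP per component, and combine the solutions at the system level. They leave other divisions of the setup cost as future work. Their error bound for the Q-function amounts to about one setup per inspection period, so it diverges as monitoring becomes continuous. Section 5.2 shows that in continuous time the equal division can lose an amount proportional to $M$.

Sharper guarantees are known for MDPs coupled by budget constraints. For fully heterogeneous systems with average rewards, Zhang et al. (2025) obtain a total gap of $O(\sqrt M)$. Smaller gaps are known under further conditions, such as identical nondegenerate arms with a global attractor (Gast et al., 2023), or a finite horizon with a unique fluid solution (Yan et al., 2024). These results do not cover a shared setup forced by failures.

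In this work we obtain a total gap of $O(1)$ for heterogeneous maintenance systems. The result concerns the continuous-time, average-cost counterpart of the model of Bansal et al. It assumes nondecreasing failure rates and bounded cost and time-scale ratios. The policy charges nothing for the setup to a preventive replacement, and charges one common price to every failure. It inspects components only at setups, although it is compared with all policies that observe every component continuously.

The main difficulty is the lower bound. The natural relaxation, in which voluntary setups are free, can be loose by order $\sqrt M$. A competing policy can also time its setups adaptively, synchronize components, or allow failures in order to create opportunities. We show that the last option is captured by the price, and that all remaining adaptivity is worth at most a constant.

Section 2 formulates the problem. Section 3 gives the policy and the main theorem, and Section 4 proves it. Section 5 treats homogeneous systems and a wind turbine case. Section 6 concludes.

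## 2 Problem Formulation

Component $i\in\{1,\dots,M\}$ has working states $1,\dots,L_i-1$ and failure state $L_i$. From a working state $s$ it makes a *degradation jump* to a working state $s'>s$ at rate $q_i(s,s')$, and it fails at rate $h_i(s)$. Components evolve independently between setups.

A failed component must be replaced immediately at cost $C_b^{(i)}$. This forces a setup, which costs $K$. The controller may also call a *voluntary* setup at any time, at the same cost. At any setup it may replace any working components, paying $C_m^{(i)}$ for component $i$. Replacement is instantaneous and returns a component to state 1.

We assume that, in suitable units of time and money, the following hold for a constant $B$.

- **(A1)** Each $h_i(s)$ is nondecreasing in $s$. Zero values are allowed.
- **(A2)** The total rate out of each working state is at most 1. The mean time to failure from each working state is at most $B$.
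- **(A3)** $1\le C_m^{(i)}<C_b^{(i)}\le B$ and $1\le K\le B$.

A policy may be randomized and may use the entire past of the right-continuous state process $X_t$. It makes finitely many setups in bounded time. Its cost is the lower limit, as $t\to\infty$, of its expected cost on $[0,t]$ divided by $t$. Let $g^*$ be the infimum over all policies.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\lesssim$ depend only on $B$. For a policy of finite cost, fix a sequence of horizons that attains the lower limit and along which the averages used below converge. We write $\langle F\rangle$ for the limiting expected time average of $F(X_t)$. Long-run rates are defined in the same way.

A function is *additive* if $F(x)=\sum_i f_i(x_i)$. An example is the total failure rate $H(x)=\sum_i h_i(x_i)$.

## 3 Scalable Component-Wise Solution with a Price on Failures

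### 3.1 The Single-Component Index

Let $m_i(s)$ be the expected time that a new component spends in state $s$ when run to failure. Suppose it is instead replaced as soon as it reaches a state at least $n$, where $2\le n\le L_i$. Its mean life, stationary distribution on $\{s<n\}$ and failure rate are

$$\ell_i(n)=\sum_{s<n}m_i(s)\in[1,B],\qquad \pi_i^n(s)=\frac{m_i(s)}{\ell_i(n)},\qquad \lambda_i(n)=\pi_i^nh_i. \tag{1}$$

Here $\pi f$ denotes the mean of $f$ under $\pi$. Charge a price $p\in[0,K]$ for each failure and no other setup cost. With $d_i(p)=C_b^{(i)}-C_m^{(i)}+p$, the average cost is

$$g_i(n,p)=C_m^{(i)}/\ell_i(n)+d_i(p)\lambda_i(n)\in[1/B,\,3B]. \tag{2}$$

Define $\theta_i(p)$ and the *index* $I_i(s)$ by

$$\sum_s m_i(s)\big(\theta_i(p)-h_i(s)\big)_+=\frac{C_m^{(i)}}{d_i(p)}, \tag{3}$$

$$I_i(s)=\frac{C_m^{(i)}}{\sum_u m_i(u)\big(h_i(s)-h_i(u)\big)_+}-\big(C_b^{(i)}-C_m^{(i)}\big). \tag{4}$$

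The index is nonincreasing in $s$, and $I_i(1)=\infty$. Call $n$ *$p$-optimal* if $I_i(s)\ge p$ for $s<n$ and $I_i(s)\le p$ for working states $s\ge n$. The next result is the classical monotone replacement rule (Bergman, 1978), written with an index in the manner of Whittle (1988).

**Result 1.** *The minimum $g_i(p)=\min_n g_i(n,p)$ equals $d_i(p)\theta_i(p)$ and is attained by every $p$-optimal $n$. For such an $n$,*

$$h_i(s)\le\theta_i(p)\quad(s<n),\qquad h_i(s)\ge\theta_i(p)\quad(s\ge n).$$

*Moreover, $\theta_i(p)\ge\eta:=1/(2B^2)$.*

*Proof.* The inequalities for $h_i$ follow by comparing (3) and (4). By (3), $C_m^{(i)}\ge d_i(p)\sum_{s<n}m_i(s)(\theta_i(p)-h_i(s))$ for every $n$, with equality when $n$ is $p$-optimal. Substitute this into (2). The last claim follows from $g_i(p)\ge1/B$ and $d_i(p)\le2B$. □

Put $G(p)=\sum_i g_i(p)$. The following identity relates the component problems to the system.

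**Result 2.** *Fix limits $n_i$ and a price $p$, and put $\rho=K-p$. Let $r_i(s)$ be the expected integral of $g_i(n_i,p)-d_i(p)h_i$, starting from $s$, until the state is at least $n_i$. Let $F$ be additive with summands*

$$f_i(s)=\big(d_i(p)h_i(s)-g_i(n_i,p)\big)\mathbf 1\{s\ge n_i\}+\rho h_i(s). \tag{5}$$

*Any policy of finite cost $g$ satisfies*

$$g=\sum_i g_i(n_i,p)+\langle F\rangle+R+K\nu. \tag{6}$$

*Here $\nu$ is the rate of voluntary setups, and $R$ is the cost rate obtained by charging $r_i(s)$ for each preventive replacement of component $i$ in state $s$.*

*Proof.* By (2), $r_i(1)=C_m^{(i)}$. Subtract the bounded quantity $\sum_i r_i(X_{t,i})$ from the accumulated cost. A preventive replacement in state $s$ now costs $r_i(s)$. A failure, including its setup, costs $d_i(K)+r_i(s)$. A degradation jump costs $r_i(s)-r_i(s')$. The expression

$$h_i(s)r_i(s)+\sum_{s'}q_i(s,s')\big(r_i(s)-r_i(s')\big)$$

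equals $g_i(n_i,p)-d_i(p)h_i(s)$ for $s<n_i$ and zero otherwise. Adding $d_i(K)h_i(s)$ gives $g_i(n_i,p)+f_i(s)$. □

### 3.2 System-Level Selection

For a vector $\mathbf n$ of limits, call component $i$ *pending* when $x_i\ge n_i$. The *$(\mathbf n,\tau)$-policy* replaces exactly the pending and failed components at each setup. It calls a voluntary setup whenever time $\tau\in(0,\infty]$ has passed since the last setup. Its cost is denoted by $g^{\mathbf n,\tau}$.

Only a short list of vectors is needed. Let $n_i^0$ be the first working state with $I_i(s)\le K$, or $L_i$ if there is none. Sort the pairs $(i,s)$ with $0<I_i(s)\le K$ by decreasing index, breaking ties by increasing $s$. Write their indices as $p_1\ge\dots\ge p_{\bar k}$, and put $p_0=K$ and $p_{\bar k+1}=0$. Obtain $\mathbf n^k$ from $\mathbf n^{k-1}$ by raising the limit of the component in the $k$th pair by one.

Every limit in $\mathbf n^k$ is then $p$-optimal for all $p\in[p_{k+1},p_k]$. The failure rates $\lambda^k=\sum_i\lambda_i(n_i^k)$ satisfy $0\le\lambda^k-\lambda^{k-1}\le1$.

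To choose among these vectors, define a stochastic matrix and a waiting cost on the working states:

$$T_if(s)=f(s)+\sum_{s'}q_i(s,s')\big(f(s')-f(s)\big),\qquad w_i(s)=\big(d_i(K)h_i(s)-g_i(K)\big)_+.$$

For additive $F$ write $TF(x)=\sum_iT_if_i(x_i)$, and let $W(x)=\sum_iw_i(x_i)$. Put

$$a=\sum_i\pi_i^{n_i^0}T_iw_i,\qquad b=\sum_i\pi_i^{n_i^0}T_ih_i. \tag{7}$$

These numbers satisfy

$$0\le a\le2Bb,\qquad b_*:=M/(4B^3)\le b\le M. \tag{8}$$

For the lower bound on $b$, note that each summand of $b$ is at least the component's failure rate, and at least $\eta$ times its preventive replacement rate. These two rates add up to $1/\ell_i\ge1/B$. The same argument applies with any $\mathbf n^k$ in place of $\mathbf n^0$.

At a short time $t$ after a setup, the waiting cost rate is roughly $at$ and the failure rate is roughly $z+bt$, where $z$ is its initial value. This motivates the definitions

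$$\bar S(t)=e^{-zt-bt^2/2},\qquad \varphi_\tau(z;a,b)=\frac{K\bar S(\tau)+a\int_0^\tau t\bar S(t)\,dt}{\int_0^\tau\bar S(t)\,dt}, \tag{9}$$

$$\varphi(z)=\inf_{0<\tau\le\infty}\varphi_\tau(z),\qquad \psi(\rho)=\inf_{z\ge0}\{\varphi(z)+\rho z\},\qquad D=\max_{0\le p\le K}\{G(p)+\psi(K-p)\}. \tag{10}$$

We omit the arguments $a,b$ when they are given by (7).

**Algorithm 1: Component-Wise Index Policy**

1. For each component, compute $m_i$ and $I_i$.
2. Sort the indices and compute $a$ and $b$.
3. Choose $k$ minimizing $J_k=\sum_i g_i(n_i^k,K)+\varphi(\lambda^k)$.
4. Choose $\tau$ minimizing $\varphi_\tau(\lambda^k)$, as in Proposition 1(i).
5. Return the $(\mathbf n^k,\tau)$-policy.

The algorithm uses $O(\sum_iL_i^2)$ arithmetic operations, one sort, and at most $\sum_iL_i$ solutions of the scalar equation (12).

**Theorem 1.** *In the model of Section 2, assume (A1)–(A3). There is a constant $C$, depending only on $B$, such that for every $M$ the policy returned by Algorithm 1 satisfies*

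$$D-C\le g^*\le g^{\mathbf n^k,\tau}\le D+C. \tag{11}$$

Results 1 and 2 give $g^*\ge G(K)\ge M/B$, so the relative gap is $O(1/M)$.

## 4 Optimality Properties of the Index Policy

When $M$ is bounded in terms of $B$, all the costs being compared are $O(1)$. We therefore assume that $M$ exceeds a sufficiently large constant.

### 4.1 The Deterministic Cycle

**Proposition 1.** *Let $a\ge0$ and $b>0$ be arbitrary, and put $\alpha=a-Kb$.*

*(i) The number $y=\varphi(z)+Kz$ is the unique nonnegative solution of*

$$\int_0^\infty(y-\alpha t)_+\bar S(t)\,dt=K. \tag{12}$$

*An optimal interval is $\tau=\infty$ if $\alpha\le0$, and $\tau=y/\alpha\ge\sqrt{2K/a}$ otherwise.*

*(ii) The function $\varphi$ is differentiable, convex, nonincreasing and $K$-Lipschitz. Also,*

$$\varphi_\infty(z)\le a\min\{1/z,\,1/\sqrt b\},\qquad \psi(\rho)\le\min\{a/\sqrt b,\,2\sqrt{a\rho}\}. \tag{13}$$

*(iii) If $a>0$, $a'\ge0$ and $b'>0$, then*

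$$\psi(\rho;a',b')\ge\psi(\rho;a,b)\Big(1-\frac{|a'-a|}{a}-\frac{|b'-b|}{b}\Big). \tag{14}$$

*Proof.* (i) Since $\bar S(\tau)=1-\int_0^\tau(z+bt)\bar S$, we have

$$\varphi_\tau(z)+Kz=\Big(K+\alpha\int_0^\tau t\bar S\Big)\Big/\int_0^\tau\bar S.$$

The left side of (12) is continuous, strictly increasing and unbounded in $y\ge0$. At $y=0$ it is at most $K\int bt\bar S\le K$. So there is a unique root. This root satisfies $\int_0^\tau(y-\alpha t)\bar S\le K$ for every $\tau$, with equality at the stated $\tau$. If $\alpha>0$, the equality gives $K\le\alpha\tau^2/2$.

(ii) Let $\mathbb E$ refer to the density proportional to $\bar S$ on the optimal interval $[0,\tau]$.

If $\alpha\le0$, then $\varphi=a\,\mathbb Et$ and $\varphi''=a\,\mathbb E(t-\mathbb Et)^3$. A nonincreasing density on $[0,\infty)$ is a mixture of uniform densities on intervals $[0,V]$. With $v_j=\mathbb EV^j$, the inequality $v_1v_3\ge v_2^2$ gives

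$$4\,\mathbb E(t-\mathbb Et)^3=v_3-2v_1v_2+v_1^3\ge(v_2-v_1^2)^2/v_1\ge0.$$

If $\alpha>0$, then $\varphi=\alpha\tau-Kz$, where $\int_0^\tau(\tau-t)\bar S=K/\alpha$. Implicit differentiation gives $\tau'=\mathbb E[t(\tau-t)]$. Let $u=t/\tau$ have density $f$, and put $\mu_j=\mathbb E[u^j(1-u)]$. Differentiating again gives

$$\tau''/\tau^3=2\mu_1\mathbb Eu-\mu_2-f(1)\mu_1^2.$$

A log-concave density on $[0,\infty)$ has second moment at most twice its squared mean (Barlow and Proschan, 1965). Applied to $(1-u)f(u)/\mu_0$, this gives $\mu_2\le2\mu_1^2/\mu_0$. Since $\mu_0\mathbb Eu-\mu_1=\operatorname{Var}u$,

$$\tau''/\tau^3\ge(\mu_1/\mu_0)\big(2\operatorname{Var}u-f(1)\mu_0\mu_1\big).$$

Now $f\ge f(1)$ on $[0,1]$, so $\operatorname{Var}u\ge f(1)/12$. Jensen's inequality gives $\mu_0\mu_1\le\mu_0^2(1-\mu_0)\le4/27<1/6$. Hence $\tau''\ge0$.

Multiplying an exponential or half-normal density by a nonincreasing function, and normalizing, cannot increase its mean. This proves the first bound in (13), and the second follows. Thus $\varphi$ is convex and tends to zero, so it is nonincreasing. By (12), $\varphi(z)+Kz$ is nondecreasing, which gives the Lipschitz bound.

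(iii) Rescaling time gives $\psi(\rho;u^2a,u^2b)=u\psi(\rho;a,b)$. From (9), $\psi(\rho;va,b)\ge\min(1,v)\psi(\rho;a,b)$. With $u^2=b'/b$, it follows that

$$\psi(\rho;a',b')\ge\psi(\rho;a,b)\min(u,1/u)\min(1,a'/a).$$

Finally, use $\min(u,1/u)\ge1-|u^2-1|$ and $xy\ge x+y-1$ for $x,y\in[0,1]$. □

### 4.2 The Random Cycle

Call a state $x$ *regular* if $TH(x)\ge b_*/2$. Starting from $x$, let $Y_t$ evolve by degradation jumps alone, and put $S_t=\exp(-\int_0^tH(Y_u)\,du)$. Given $Y$, this is the probability of no failure by time $t$.

Let $\sigma$ be the possibly randomized stopping time at which a policy would call a setup if no failure intervened. Let $U$ be the actual time to the next setup. Then

$$\mathbb E\int_0^UF(Y_t)\,dt=\mathbb E\int_0^\sigma F(Y_t)S_t\,dt,\qquad \mathbb P(\text{voluntary})=1-\mathbb E\int_0^\sigma H(Y_t)S_t\,dt. \tag{15}$$

Write $\Lambda=H(x)+\sqrt M$ and $\bar S_x(t)=\exp(-H(x)t-TH(x)t^2/2)$. We abbreviate $e^{-c\Lambda t}$ to $e(t)$. The constant $c$ may decrease from line to line, which absorbs fixed powers of $1+\Lambda t$.

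**Proposition 2.** *Let $x$ be regular, let $F$ be additive with $|f_i|\lesssim h_i$, and put $\xi_t=F(Y_t)-F(x)-t\,TF(x)$.*

*(i) For all $t\ge0$,*

$$\mathbb ES_t\lesssim e(t),\qquad|\mathbb ES_t-\bar S_x(t)|\lesssim e(t)/\Lambda,\qquad|\mathbb E[\xi_tS_t]|\lesssim e(t). \tag{16}$$

*(ii) If $|y|\lesssim\Lambda$ and $\int_0^\infty(y-F(x)-t\,TF(x))_+\bar S_x(t)\,dt\le K$, then*

$$\mathbb E\int_0^\infty(y-F(Y_t))_+S_t\,dt\le K+O(1/\Lambda).$$

*Proof.* (i) Component $i$ of $Y$ takes steps of $T_i$ at rate 1. By (A1), $\mathbb Eh_i(Y_{u,i})\ge(1-e^{-u})T_ih_i(x_i)$. Using independence and $e^{-u}\le1-u/2$ on $[0,1]$, we obtain $\mathbb ES_t\le\exp(-TH(x)t^2/8)$ for $t\le1$.

By (A2), each component survives a further time $2B$ with probability at most $1/2$. Hence $\mathbb ES_t\le e^{-cMt}$ for $t\ge1$. Together with $S_t\le e^{-H(x)t}$, these bounds give the first estimate. Since $S_t\le1$, the variable $S_t^+=\max(S_t,\bar S_x(t))$ satisfies $\|S_t^+\|_4\lesssim e(t)$.

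Next, $\mathbb Ef_i(Y_{t,i})=f_i(x_i)+t(T_if_i-f_i)(x_i)+O(t^2)$, so $|\mathbb E\xi_t|\lesssim H(x)t+Mt^2$. The summands of $F(Y_t)$ are independent and bounded, and each has changed with probability at most $t$. The fourth central moment of $\xi_t$ is therefore $O(Mt+M^2t^2)$. Put $v=\sqrt{M/\Lambda}$, so that $1/2\le v^2\le\Lambda$. Then

$$|\mathbb E\xi_t|\lesssim(1+\Lambda t)^2,\qquad\|\xi_t\|_4\lesssim v(1+\Lambda t)^2. \tag{17}$$

Write $S_t=\bar S_x(t)e^{-\Delta_t}$. Integrating (17) for $F=H$ gives

$$|\mathbb E\Delta_t|\lesssim(1+\Lambda t)^3/\Lambda,\qquad\|\Delta_t\|_4\lesssim v(1+\Lambda t)^3/\Lambda.$$

Taylor's theorem gives $|S_t-\bar S_x|\le|\Delta_t|S_t^+$ and $|S_t-\bar S_x+\bar S_x\Delta_t|\le\Delta_t^2S_t^+$. By Hölder's inequality,

$$|\mathbb ES_t-\bar S_x|\lesssim(1/\Lambda+v^2/\Lambda^2)e(t),\qquad|\mathbb E[\xi_tS_t]|\lesssim(1+v^2/\Lambda)e(t).$$

This proves (16).

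(ii) Write $l(t)=y-F(x)-t\,TF(x)=\Lambda(l_0+l_1\Lambda t)$, where $|l_0|,|l_1|\lesssim1$. Put $\varepsilon=v/\Lambda\le M^{-1/4}$.

If $|l_0|+|l_1|\le\delta_0$, the integral to be bounded is $O(\delta_0+\varepsilon)$. This is at most $K$ for a small constant $\delta_0$ and large $M$.

Otherwise use

$$(l-\xi)_+\le(l-\xi)\mathbf 1\{l>0\}+|\xi|\mathbf 1\{|\xi|\ge|l|\}.$$

By (16) and the hypothesis, the first term contributes at most $K+O(1/\Lambda)$. The second is at most $\min(|\xi|,|\xi|^3/l^2)$. By (17), its contribution is at most a constant times

$$\varepsilon\int_0^\infty\frac{\varepsilon^2e^{-cu}}{\varepsilon^2+(l_0+l_1u)^2}\,du.$$

We claim that this last integral is $O(\varepsilon)$. If $|l_1|\ge\delta_0/2$, it is at most $\pi\varepsilon/|l_1|$. Otherwise $|l_0|\ge\delta_0/2$, and we split it at $u_0=|l_0|/(2|l_1|)\in(0,\infty]$. The first part is at most $\varepsilon/(c|l_0|)$. The second, if present, is at most $2\pi\varepsilon u_0e^{-cu_0}/|l_0|$. This proves the claim, and $\varepsilon^2\le1/\Lambda$ finishes the proof. □

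### 4.3 Concentration of the System State

Fix a listed vector $\mathbf n=\mathbf n^k$, and write $\pi_i=\pi_i^{n_i}$ and $\lambda=\lambda^k$. Let $N(x)$ count the pending components. Call a preventive replacement *early* if it occurs in a state $1<s<n_i$.

**Proposition 3.** *Let $F$ be additive with $|f_i|\lesssim1$, and put $\bar F=\sum_i\pi_if_i$.*

*(i) Under any policy of finite cost, with early replacement rate $\nu_e$,*

$$\langle|F-\bar F|\rangle\lesssim\sqrt M+\langle N\rangle+\nu_e.$$

*(ii) Under the $(\mathbf n,\tau)$-policy in steady state, let $X^\circ$ be the state just after the last setup before time 0. Then*

$$\mathbb P(X^\circ\text{ is irregular})\lesssim1/M,\qquad\mathbb E|F(X^\circ)-\bar F|\lesssim\sqrt M.$$

*Moreover, $H(X^\circ)=\lambda+Z+\Xi$, where*

$$\mathbb EZ=0,\qquad\mathbb EZ^2\lesssim\lambda,\qquad\mathbb E|\Xi|\lesssim1+\lambda/\sqrt M.$$

*Proof.* Consider the *ideal chain* on $\{s<n_i\}$, which returns to 1 immediately on failure or on reaching the limit. Let $A_i$ be its generator and $P_t^i$ its semigroup. From any state it is at state 1 at time $2B$ with probability at least $e^{-2B}/2$. Doeblin's condition therefore gives $\|P_t^if_i-\pi_if_i\|_\infty\lesssim e^{-ct}$.

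In equilibrium, the flow into a state equals the flow out, which is at most its probability. Thus, for $f\ge0$,

$$\sum_{s\ne s'}\pi_i(s)A_i(s,s')\big(f(s)+f(s')\big)\le2\pi_if. \tag{18}$$

Let $\hat X$ be $X$ with the pending coordinates set to 1. Each coordinate follows its ideal chain, except that it is frozen while pending and is reset by early replacements. Dynkin's formula for $u\mapsto\sum_iP_{t-u}^if_i(\hat X_{u,i})$ gives

$$F(\hat X_t)-\bar F=O(Me^{-ct})+Z_t-\sum_i\int_0^t\mathbf 1\{i\text{ pending at }u\}\,A_iP_{t-u}^if_i(1)\,du+\sum_uO(e^{-c(t-u)}). \tag{19}$$

The last sum has one term for each early replacement, at its time $u\le t$. The term $Z_t$ is the compensated sum of the increments caused by degradation jumps and failures. These events occur one at a time, at total rate at most $M$, and the increment at time $u$ is $O(e^{-c(t-u)})$. Hence $\mathbb EZ_t=0$ and $\mathbb EZ_t^2\lesssim M$.

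Since $|A_iP_t^if_i|\lesssim e^{-ct}$ and $|F(X)-F(\hat X)|\lesssim N(X)$, averaging (19) proves (i).

For (ii), the post-setup states form a finite Markov chain in which the all-new state is accessible from every state. The process is therefore regenerative and has a stationary version.

The count $N$ increases at rate at most $M$. It drops to zero at every failure, and failures occur at rate at least $\eta N$. Hence $\eta\,\mathbb EN^2\le M$. There are no early replacements. Sending the initial time in (19) to $-\infty$ and applying Minkowski's inequality gives $\|F(X_0)-\bar F\|_2\lesssim\sqrt M$. In particular,

$$\mathbb P\big(TH(X_0)<3b_*/4\big)\lesssim1/M. \tag{20}$$

Give the degradation jumps nonnegative weights, with total weighted rate $V(x)$ in state $x$. After a jump, the mean time to the next setup is always at most $B$. By (16), it is $O(M^{-1/2})$ if $TH\ge3b_*/4$ before the jump. Little's law and (20) give

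$$\mathbb E[\text{weight accumulated since the last setup}]\lesssim\frac{\mathbb EV(X_0)}{\sqrt M}+\frac{\|V\|_\infty}{M}. \tag{21}$$

Counting the jumps of component $i$ shows that $\mathbb P(i\text{ pending})\lesssim M^{-1/2}$. Counting all jumps shows that $\mathbb E|F(X^\circ)-F(X_0)|\lesssim\sqrt M$, which gives the estimate for $F(X^\circ)$.

Put $t_0=b_*/(8M)$. If $X^\circ$ is irregular, at least one of the following occurs:

- $TH(X_0)<3b_*/4$;
- there is no setup in $[-t_0,0]$;
- there are at least $b_*/4$ degradation jumps in $[-t_0,0]$.

The first two events have probability $O(1/M)$ by (20) and (16). The jump count is dominated by a Poisson variable with mean $b_*/8$, so the third has probability $O(1/M)$ too.

It remains to refine these estimates for $F=H$. Each life spends mean time $m_i(s)$ in state $s<n_i$, and lives begin at rate at most $1/\ell_i(n_i)$. Therefore $\mathbb P(X_{0,i}=s)\le\pi_i(s)$ for $s<n_i$. Also,

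$$\big(P_t^ih_i(s')-P_t^ih_i(s)\big)^2\lesssim e^{-ct}\big(P_t^ih_i(s')+P_t^ih_i(s)\big).$$

By (18), the compensated term $Z$ in the stationary form of (19) satisfies $\mathbb EZ^2\lesssim\lambda$.

To bound the pending term, decompose the ideal chain at its last exit from state 1:

$$P_t^ih_i(1)=P_t^i(1,1)h_i(1)+\int_0^tP_{t-u}^i(1,1)\kappa_i(u)\,du,\qquad\kappa_i\ge0.$$

Letting $t\to\infty$ gives $h_i(1)+\int\kappa_i=\lambda_i(n_i)/\pi_i(1)\le B\lambda_i(n_i)$. By exponential mixing, $t\mapsto P_t^i(1,1)$, extended by zero for $t<0$, has total variation $O(1)$. Consequently

$$\int_0^\infty|A_iP_t^ih_i(1)|\,dt\lesssim\lambda_i(n_i).$$

The pending term in (19) thus has expected absolute value $O(\lambda/\sqrt M)$.

Finally, weight each degradation jump by the absolute change it causes in $H(\hat X)$. Then $V\le M$, and $\mathbb EV\le2\lambda$ by (18). So (21) gives $\mathbb E|H(X^\circ)-H(\hat X_0)|\lesssim1+\lambda/\sqrt M$. These two errors make up $\Xi$. □

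### 4.4 A Lower Bound for All Policies

**Proposition 4.** *Every policy has cost at least $D-O(1)$.*

*Proof.* Fix a policy of finite cost $g$ and a price $p$. Put $\rho=K-p$ and $\psi=\psi(\rho)$. Apply Result 2 with $p$-optimal limits. By Result 1, and because mean holding times are at least 1,

$$f_i\ge\max(w_i,\rho h_i),\qquad f_i\lesssim h_i,\qquad r_i\ge\big(g_i(p)-d_i(p)h_i\big)_+.$$

Thus all terms on the right of $g-G(p)=\langle F\rangle+R+K\nu$ are nonnegative. The case $p=K$ shows that $g\ge G(K)$.

We must prove $g-G(p)\ge\psi-O(1)$. We may assume $g-G(p)<\psi$, so $a,\rho>0$ by (13). Since $G(p)\le G(K)-\rho\lambda^0\le g-\rho\lambda^0$, we have

$$\nu,R\le\psi\lesssim\sqrt M,\qquad\langle H\rangle,\lambda^0\le\psi/\rho. \tag{22}$$

*Step 1: the policy cannot move the coefficients far.* Put $\delta(x)=|TW(x)-a|+|TH(x)-b|$. We apply Proposition 3(i) with the vector $\mathbf n^0$. First, $\langle N\rangle\le\langle H\rangle/\eta$.

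An early replacement in a state with $h_i<\eta/2$ is charged at least $g_i(p)/2\ge1/(2B)$. Such replacements have rate $O(R)$.

Every other early replacement requires a visit to $E_i=\{1<s<n_i^0:h_i(s)\ge\eta/2\}$. An uninterrupted life visits $E_i$ with probability at most

$$\sum_{s\in E_i}m_i(s)\le2B\lambda_i(n_i^0)/\eta.$$

A preventive replacement can only cut a life short. Degradation jumps and failures out of state 1 occur at rate at most 1 per component. These early replacements therefore have rate $O(\lambda^0)$. By (22),

$$\langle\delta\rangle\lesssim\sqrt M+\psi/\rho. \tag{23}$$

*Step 2: one block.* Starting from a regular state $x$, follow the policy until its next setup. Put

$$\Gamma=\int_0^UF(Y_t)\,dt+K\mathbf 1\{\text{voluntary}\},\qquad\psi_x=\psi(\rho;TW(x),TH(x)).$$

By (13), $0\le\psi_x\lesssim\sqrt M$. Let $y_x,\alpha_x$ be the quantities of Proposition 1(i) for $z=H(x)$ and coefficients $TW(x),TH(x)$. Since $F\ge\rho H$ and $TF\ge TW$,

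$$\psi_x-(F-KH)(x)-t\,T(F-KH)(x)\le y_x-\alpha_xt.$$

By (12), Proposition 2(ii) applies to $F-KH$ with $y=\psi_x$. For every stopping rule, (15) now gives

$$\mathbb E[\Gamma-\psi_xU]=K-\mathbb E\int_0^\sigma\big(\psi_x-(F-KH)(Y_t)\big)S_t\,dt\ge-C/\Lambda.$$

By (14) and (8), $\psi_x\ge\psi-C(\psi/a)\delta(x)$. Each degradation jump changes $\delta$ by $O(1)$, so $\|\delta(Y_t)-\delta(x)\|_2\lesssim1+Mt$. Hence

$$\delta(x)\,\mathbb EU\le\mathbb E\int_0^U\delta(Y_t)\,dt+O(\sqrt M/\Lambda).$$

Without intervention, the probability of a failure by time $t$ is at most $H(x)t+Mt^2/2$. At $t=1/(2\Lambda)$ this is at most $5/8$. Therefore $3/8\le2\Lambda\mathbb EU+\mathbb P(\text{voluntary})$, which implies

$$1/\Lambda\lesssim\mathbb EU+\mathbb P(\text{voluntary})/\sqrt M.$$

Since $\psi/a\lesssim M^{-1/2}$, these estimates combine to give

$$\mathbb E\Gamma\ge\mathbb E\int_0^U\Big(\psi-C-C\frac\psi a\,\delta(Y_t)\Big)dt-\frac C{\sqrt M}\,\mathbb P(\text{voluntary}). \tag{24}$$

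*Step 3: summation.* Start a block whenever the state is regular and no block is in progress. End it at the next setup. Inequality (24) holds for each block, conditionally on the past. Outside blocks the state is irregular, so $\delta\ge b/2\ge a/(4B)$ and

$$F\ge0\ge\psi-4B(\psi/a)\delta.$$

Sum over the blocks that start before the horizon, and add the time outside blocks. The part of the last block beyond the horizon has mean length at most $B$ and does not affect the limit. We obtain

$$g-G(p)\ge\psi-C-C(\psi/a)\langle\delta\rangle-C\nu/\sqrt M.$$

By (23) and (13),

$$(\psi/a)\langle\delta\rangle\lesssim\psi\sqrt M/a+\psi^2/(a\rho)\lesssim1.$$

Also $\nu\lesssim\sqrt M$ by (22). The constants do not depend on $p$, so we may maximize over $p$. □

### 4.5 The Cost of the Component-Wise Policy

**Proposition 5.** *For every listed vector $\mathbf n=\mathbf n^k$ and every $\tau\in[(BM)^{-1/2},\infty]$,*

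$$g^{\mathbf n,\tau}=\sum_ig_i(n_i,K)+\varphi_\tau(\lambda^k)+O(1).$$

*Proof.* We first bound the derivatives of (9). Let $z\ge0$, $|\tilde a|\lesssim M$ and $b_*/2\le\tilde b\le M$, and put $\Lambda=z+\sqrt M$. For each fixed $j\ge0$,

$$\int_0^\tau\bar S\gtrsim\Lambda^{-1},\qquad\int_0^\tau t^j\bar S\lesssim\Lambda^{-j-1},\qquad\tau^j\bar S(\tau)\lesssim\Lambda^{-j}(\Lambda\tau)^{-2}\lesssim M\Lambda^{-j-2}.$$

The quotient rule therefore gives, for $\varphi_\tau(z;\tilde a,\tilde b)$,

$$|\partial_z^j\varphi_\tau|\lesssim M\Lambda^{-j-1}\quad(j=0,1,2),\qquad|\partial_{\tilde a}\varphi_\tau|+|\partial_{\tilde b}\varphi_\tau|\lesssim\Lambda^{-1}. \tag{25}$$

Apply Result 2 with the limits $\mathbf n$ and $p=K$. Then $R=0$, and $F$ vanishes after every setup. Also $|f_i|\lesssim h_i$, because $h_i\ge\eta$ on pending states.

Define $\Gamma$ as before for a cycle between consecutive setups. If the cycle starts at a regular state $x$, then (16) gives

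$$\mathbb E\Gamma=TF(x)\int_0^\tau t\bar S_x+K\bar S_x(\tau)+O(\Lambda^{-1}),\qquad\mathbb EU=\int_0^\tau\bar S_x+O(\Lambda^{-2}).$$

Thus $\mathbb E\Gamma=\big(\varphi_\tau(H(x);TF(x),TH(x))+O(1)\big)\mathbb EU$.

In every cycle, $|\Gamma|\lesssim(M+1/\tau)U\lesssim MU$. Cycles with irregular starting states occupy a fraction $O(1/M)$ of the time by Proposition 3(ii). The renewal reward theorem yields

$$g^{\mathbf n,\tau}-\sum_ig_i(n_i,K)=\mathbb E\big[\varphi_\tau\big(H(X^\circ);TF(X^\circ),TH(X^\circ)\big);\ X^\circ\text{ regular}\big]+O(1).$$

Put $a'=\sum_i\pi_iT_if_i$, $b'=\sum_i\pi_iT_ih_i$ and $\chi(z)=\varphi_\tau(z;a',b')$. By Proposition 3(ii) and (25), the right side equals $\mathbb E\chi(H(X^\circ))+O(1)$.

Write $\lambda=\lambda^k$ and $\Lambda_*=\lambda+\sqrt M$. From (25), $|\chi'(\lambda)|\lesssim\sqrt M/\Lambda_*$. For $u\ge-\lambda$ we also have

$$|\chi(\lambda+u)-\chi(\lambda)-\chi'(\lambda)u|\lesssim\frac{\sqrt M}{\Lambda_*}\min\Big(|u|,\frac{u^2}{\Lambda_*}\Big).$$

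For $|u|\le\Lambda_*/2$ this follows from the bound on $\chi''$, and otherwise from $|\chi|\lesssim\sqrt M$. At $u=Z+\Xi$, the minimum is at most $4Z^2/\Lambda_*+2|\Xi|$. Proposition 3(ii) now gives $\mathbb E\chi(H(X^\circ))=\chi(\lambda)+O(1)$.

It remains to replace $a',b'$ by $a,b$. Let $\epsilon_i$ be the $\pi_i$-mass of $\{n_i^0\le s<n_i\}$. These states have $h_i\ge\eta$, so $\epsilon_i\le\lambda_i(n_i)/\eta$. By (1) and (2),

$$\|\pi_i-\pi_i^{n_i^0}\|_1=2\epsilon_i,\qquad|g_i(n_i,K)-g_i(K)|\lesssim\epsilon_i.$$

The difference $f_i-w_i$ is zero below $n_i^0$, is $O(1)$ between the two limits, and is $O(\epsilon_i)$ from $n_i$ onward. Flow balance gives $(\pi_iT_i)(s)\le2\pi_i(s)$ for $s<n_i$. Hence

$$|a'-a|+|b'-b|\lesssim\sum_i\epsilon_i\lesssim\lambda.$$

By (25), the replacement changes $\chi(\lambda)$ by $O(\lambda/\Lambda_*)=O(1)$. □

### 4.6 Proof of Theorem 1

Proposition 4 is the lower bound. By Proposition 1(i) and (8), the interval chosen by Algorithm 1 is at least $(BM)^{-1/2}$. By Proposition 5, it therefore suffices to show that $\min_kJ_k\le D+K$.

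Put $\rho_k=K-p_k$ and $\omega_k=-\varphi'(\lambda^k)\in[0,K]$. For every $\rho\in[\rho_k,\rho_{k+1}]$,

$$J_k=G(K-\rho)+\rho\lambda^k+\varphi(\lambda^k).$$

Take the least $k$ with $\omega_k\le\rho_{k+1}$. It exists because $\rho_{\bar k+1}=K$.

If $\omega_k\ge\rho_k$, choose $\rho=\omega_k$. By convexity, $\lambda^k$ minimizes $\varphi(z)+\rho z$, so $J_k=G(K-\rho)+\psi(\rho)\le D$.

Otherwise $k\ge1$ and $\omega_k<\rho_k<\omega_{k-1}$. Choose $\rho=\rho_k$. The convex function $\varphi(z)+\rho z$ is $K$-Lipschitz and has a minimizer in $[\lambda^{k-1},\lambda^k]$. This interval has length at most 1, so $J_k\le D+K$. □

## 5 Analytical Studies

### 5.1 Homogeneous Component Systems

Consider $M$ copies of one component. Write $g_1(p)$ for its optimal cost at price $p$, and let $a_1,b_1,\varphi_1,\psi_1$ be the quantities (7) and (10) for $M=1$. Let $p_c$ be the least $p\in[0,K]$ with $g_1(p)=g_1(K)$.

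**Corollary 1.** *For a fixed component and setup cost satisfying (A1)–(A3),*

$$g^*=Mg_1(K)+\psi_1(K-p_c)\sqrt M+O(1). \tag{26}$$

*Here the constant may depend on the component and on $K$, but not on $M$.*

*Proof.* By scaling, $D=\max_p\{Mg_1(p)+\sqrt M\psi_1(K-p)\}$. On $[p_c,K]$ the maximum is attained at $p_c$.

If $p_c>0$, piecewise linearity and concavity give a $\lambda'>0$ with $g_1(p_c-u)\le g_1(K)-\lambda'u$. The function $\psi_1$ is concave and vanishes at zero, so it is subadditive. By (13), moving from $p_c$ to $p_c-u$ gains at most $2\sqrt{Ma_1u}-M\lambda'u\le a_1/\lambda'$. Apply Theorem 1. □

If $p_c=K$, the square-root term vanishes. Some listed vector then consists of one common $K$-optimal limit $n$ with positive failure rate. By Proposition 5 and (13), using this limit with $\tau=\infty$ has a bounded gap. This is the classical $(n,N)$-policy with $N$ equal to the failure state.

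If $0<p_c<K$ and $-\varphi_1'(0)>K-p_c$, the infimum defining $\psi(K-p_c)$ is attained at a failure rate $z$ of order $\sqrt M$. It then pays to expose a vanishing fraction of the identical components to failure, because their failures serve as opportunities for the others.

### 5.2 Equal Division of the Setup Cost

Take identical components with

$$q(1,2)=1,\quad h(1)=0,\quad h(2)=1,\quad C_m=2,\quad C_b=3,\quad K=4.$$

In the continuous-time, average-cost analogue of CW-MDP, the component's replacement costs are $2+4/M$ and $3+4/M$. Running to failure is optimal for that problem, and the relative value of state 2 is $(3+4/M)/2$.

For $M>4$ this value is below $C_m$, so a worn component is retained even when the setup has already been paid. The resulting system cost is at least $3.5M$, whatever the timing of setups. By (26), $g^*=2M+O(\sqrt M)$. The equal division therefore loses asymptotically at least 75% in this example, while Algorithm 1 has a bounded gap.

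### 5.3 Case Study: Wind Turbine Bearings

We take the bearing data of Bansal et al. (2025) and read their one-period transition probabilities as rates:

$$q(1,2)=q(2,3)=1/7,\qquad h(1)=h(2)=0,\qquad h(3)=1/5.$$

The costs are $C_m=200$, $C_b=1000$ and $K=800$. The limit $n=3$ is optimal at every price, so $p_c=0$. We have $g_1(K)=100/7$, $a_1=1070/49$ and $b_1=1/70$. Solving (12) at $z=0$ gives

$$g^*=\frac{100}{7}M+\beta\sqrt M+O(1),\qquad\beta\approx142.0,\qquad\tau\approx\frac{13.6}{\sqrt M}.$$

The two displayed terms of $g^*$ are nearly equal at $M=100$. By Proposition 5, replacing worn bearings only at failures gives the coefficient $a_1\sqrt{2/(\pi b_1)}\approx145.8$ in place of $\beta$. The $(3,4)$-policy is thus close to optimal in relative terms, but its gap grows like $3.8\sqrt M$.

## 6 Conclusion

For continuous-time systems with nondecreasing failure rates and bounded cost and time-scale ratios, component-wise maintenance can be made optimal in average cost up to a constant independent of the number of components. One price on failures determines the control limits, up to ties, and one scalar equation determines the visit interval. The same quantities give the unrestricted optimal cost up to a constant.

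We have not optimized the dependence of this constant on $B$, and it may be large. The theorem does not cover a fixed inspection interval, discounting, or a setup cost that grows with $M$. These cases, and systems with redundancy or several setup costs, are directions for further work.

## 7 Data Availability Statement

No new data were collected. All parameters used in the examples are stated in Section 5.
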